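# Subset selection by shifted volume

Claude

*Autonomous unpublished manuscript*

**Summary**

A submatrix of locally maximum volume expresses every other column with small coefficients, but its spectral norm guarantee is barely stronger than its Frobenius norm guarantee. We replace the volume by a shifted determinant. When $n$ columns are selected from a wide $r\times N$ matrix, this keeps the columnwise and Frobenius bounds of the algorithm dominant unchanged. For a fixed tolerance $c>1$, it divides the bound on the squared spectral norm by a factor of order $n-r+1$. The search is deterministic and costs $O(Nr^2(\log\log n+1/\ln c))$ operations instead of $O(Nnr\log_c n)$. We also show that the resulting trade-off between the columnwise and spectral bounds is asymptotically exact.

**KEYWORDS:** subset selection, maximum volume, spectral norm, optimal design

## 1 | INTRODUCTION

Let $R\in\mathbb R^{r\times N}$ have rank $r$ and columns $x_1,\dots,x_N$. We look for a submatrix $\hat R\in\mathbb R^{r\times n}$ of rank $r$ whose coefficient matrix $\hat R^+R$ is small. Since $\hat R^+=(\hat R^+R)R^+$, any bound on $\|\hat R^+R\|_2$ also bounds both $\|\hat R^+\|_2/\|R^+\|_2$ and $\|\hat R^+\|_F/\|R^+\|_F$.

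Throughout, $r\le n\le N-2$ and $s=n-r+1$. (For $n=N-1$ the $N$ candidates can be compared directly.) We count operations in exact arithmetic, and $\log\log n$ stands for $\ln\ln(n+15)$.

Osinsky [1, Theorem 1, its proof, and Corollary 1] showed that a submatrix of $c$-locally maximum volume satisfies

$$\|\hat R^+x_j\|_2^2\le\beta\ \text{ for every unselected } j,\qquad \|\hat R^+R\|_F^2\le r+L,\qquad L=\beta(N-n),\tag{1}$$

and also $\|\hat R^+R\|_2^2\le 1+L$, where

$$\beta=\frac{r+(c^2-1)n}{s}.\tag{2}$$

That spectral estimate is deduced from the Frobenius one, so it allows a single singular value to carry all of $L$.

We show that this loss is avoidable. For every $\beta\ge r/s$ there is a submatrix which satisfies (1) together with

$$\|\hat R^+R\|_2^2\le 1+\frac{r-1+L}{1+\tau},\qquad \tau=\frac{s\beta-r}{1+\beta}.\tag{3}$$

For the value (2) we have $\tau\ge\gamma s$, where $\gamma=(c^2-1)/(c^2+1)$. Theorem 1 also gives a fast algorithm that reaches (3) with any $t<\tau$ in place of $\tau$. It increases $\det(\hat R\hat R^T-\lambda RR^T)$ for one fixed shift $\lambda$ and lets the number of selected columns vary along the way. Because the shift never moves, rank-one updates suffice and no eigenvalues are computed.

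Several ingredients come from earlier work. Averaging over the column to be removed is the argument of [1] and of Madan et al. [7]. Osinsky and Kozyrev [2] split each exchange into an addition and a removal. They also introduced the initialisation strategy that Lemma 4 accelerates. The shifted matrix is the one in the lower barrier of Batson, Spielman and Srivastava [8], and Cohen, Musco and Pachocki [9] update such barriers one vector at a time. Our rounding step is a form of the method of conditional expectations. The contribution here is the potential (7), its analysis, and the bounds and running times that follow.

## 2 | KNOWN BOUNDS AND THEIR LIMITS

Table 1 compares deterministic methods. In it, $\omega>2$ is any exponent for which $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations, and

$$\Gamma=\frac{N^2}{\left(\sqrt{(n+1)(N-r)}-\sqrt{r(N-n-1)}\right)^2}.$$

**Table 1.** Guarantees for $\hat R\in\mathbb R^{r\times n}$, with $\beta$ given by (2).

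| Method | Guarantees (1) | $\Vert\hat R^+R\Vert_2^2$ | Complexity |
|---|---|---|---|
| dominant [1] | yes | $1+L$ | $O(Nnr\log_c n)$ |
| dominant-split [2] | yes | $1+L$ | $O(Nnr+Nr^2(\log\log r+1/\ln c))$ |
| Derandomised volume sampling [3] | Frobenius part only, with $c=1$ | $1+r(N-n)/s$ | $O(Nnr)$ |
| Barrier method [4], $n>r$ | no | $\frac{(\sqrt N+\sqrt n)^2}{(\sqrt n-\sqrt r)^2}$ | $O(Nnr^2)$ |
| Interlacing polynomials [6] | no | $(1+\varepsilon)\Gamma$ | $O(Nnr^\omega\log(n/\varepsilon))$ |
| **Corollary 1** | yes | $1+\min\left\{L,\frac{r-1+L}{1+\gamma s/2}\right\}$ | $O(Nr^2(\log\log n+1/\ln c))$ |
| **Corollary 2** | with its own $\beta$ | $(1+\varepsilon)\Gamma$ | $O(Nr^2(\log\log n+\varepsilon^{-2}))$ |

Kozyrev and Osinsky [5] sharpen the bound of [4] at the same cost. The spectral methods [4–6] do not guarantee the columnwise bound in (1). When $n/r$ is large enough, one can unite the outputs of a volume method and a spectral method. This splits the $n$ columns between two tasks and keeps the cost of the slower method.

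Before constructing the algorithm, we show that (3) is the right target. From now on $\beta\ge r/s$ is arbitrary and $p=\beta/(1+\beta)$, so that $\tau=(n+1)p-r$.

**Proposition 1.** In each of the following cases there are matrices $R$ for which every rank-$r$ submatrix satisfying (1) obeys the stated lower bound.

(a) If $r\ge2$, then $\displaystyle\|\hat R^+R\|_2^2\ge1+\frac{L}{(1+\beta)(1+\tau)}$.

(b) Let $n\to\infty$, $r/n\to\rho\in(0,1)$, $N/n\to\infty$ and $\ln N=o(n)$. Fix $\beta$ with $\rho<p<\sqrt\rho$. Then $\|\hat R^+R\|_2^2\ge(1-o(1))\,\beta N/\tau$.

In case (b) the right side of (3) is $(1+o(1))\beta N/\tau$, so even its constant is exact. The range of $p$ is the natural one: $\beta/(p-\rho)$ decreases up to $p=\sqrt\rho$, where $\beta N/\tau\sim\Gamma$, and increases afterwards.

*Proof.* Take a block diagonal matrix $R=\operatorname{diag}(F,G)$. Let $F\in\mathbb R^{r_1\times m}$, $r_1\le m$, have orthonormal rows and columns of equal squared length $h=r_1/m>p$. Such an $F$ exists by the Schur–Horn theorem.

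Suppose a column $f$ of $F$ is not selected. The selected part $\hat F$ then satisfies $0\prec\hat F\hat F^T\preceq I-ff^T$. Hence
$$\|\hat F^+f\|_2^2\ge f^T(I-ff^T)^{-1}f=\frac h{1-h}>\beta,$$
contrary to (1). So $\hat R$ contains all of $F$ and a submatrix $\hat G$ of $k=n-m$ columns of $G$. Moreover, $\|\hat R^+R\|_2\ge\|\hat G^+G\|_2$.

(a) Put $r_1=r-1$ and $m=\lceil(r-1)/p\rceil-1$. Then $r_1\le m<r_1/p<n$, where the last inequality uses $p\ge r/(n+1)$. Let $G$ be a row of ones. We have $\|\hat G^+G\|_2^2=1+(N-n)/k$ and $k\le n+1-(r-1)/p=(1+\tau)/p$, which gives the claim.

(b) Put
$$\nu=\frac{p-\rho}{p(1-p)}\in(0,1),\qquad k=\lceil\nu n\rceil,\qquad m=n-k,\qquad r_1=\lfloor pm\rfloor+1,\qquad r_2=r-r_1.$$
Then $r_2/k\to p^2$. Let $G\in\mathbb R^{r_2\times(N-m)}$ have independent standard Gaussian entries. We use three standard facts [10].

- A 1-Lipschitz function of a standard Gaussian vector lies at least $u$ below its mean with probability at most $e^{-u^2/2}$.
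- The inequality $\sigma_{\min}(G)\ge\sqrt{N-m}-\sqrt{r_2}-u$ fails with probability at most $e^{-u^2/2}$.
- For a standard Gaussian $X\in\mathbb R^{r_2\times k}$, the empirical distribution of the singular values of $X/\sqrt k$ converges to a law with support $[1-p,1+p]$ (Marchenko–Pastur).

Fix $\eta>0$ and define
$$\varphi(X)=\sum_{i=1}^{r_2}\max\{0,\;1-p+\eta-\sigma_i(X)/\sqrt k\}.$$
The vector of singular values is 1-Lipschitz in the Frobenius norm. Since $r_2\le k$ for large $n$, so is $\varphi$. By the third fact, $\mathbb E\varphi\ge an$ for large $n$ and some constant $a>0$. Thus $\varphi(X)=0$ has probability at most $e^{-a^2n^2/2}$.

There are at most $N^n=e^{o(n^2)}$ choices of $\hat G$. With probability tending to one, all of them satisfy $\sigma_{\min}(\hat G)\le(1-p+\eta)\sqrt k$, and also $\sigma_{\min}^2(G)\ge(1-o(1))N$. For such a $G$,
$$\|\hat G^+G\|_2^2\ge\frac{\sigma_{\min}^2(G)}{\sigma_{\min}^2(\hat G)}\ge\frac{(1-o(1))N}{k(1-p+\eta)^2}.$$
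Finally, $k(1-p)^2\sim\tau/\beta$, and we let $\eta$ tend to zero sufficiently slowly. □

## 3 | SHIFTED VOLUME SEARCH

For an index set $\mathcal I$, let $R_{\mathcal I}$ be the corresponding submatrix and $M_{\mathcal I}=R_{\mathcal I}R_{\mathcal I}^T$. Its squared volume is $\det M_{\mathcal I}$. If $M_{\mathcal I}\succ0$, then $\|R_{\mathcal I}^+x\|_2^2=x^TM_{\mathcal I}^{-1}x$.

We recall the rank-one update formulas. Let $A\succ0$, $u\in\mathbb R$ and $\ell=x^TA^{-1}x$. Then $A+uxx^T\succ0$ exactly when $1+u\ell>0$, and

$$\det(A+uxx^T)=(1+u\ell)\det A,\qquad (A+uxx^T)^{-1}=A^{-1}-\frac{u\,A^{-1}xx^TA^{-1}}{1+u\ell}.\tag{4}$$

Updating $A^{-1}$ costs $O(r^2)$. Updating all $N$ numbers $x_j^TA^{-1}x_j$ costs $O(Nr)$.

Fix $t\in[0,\tau]$ and set

$$\alpha=\frac{r+t}{n+1}\le p,\qquad \lambda=\frac{t}{r+t+\beta(N-n-1)}\in[0,1).\tag{5}$$

This choice of $\lambda$ gives, for every $m\ge n+1$,

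$$r+\lambda\beta(N-m)\le r+\lambda\beta(N-n-1)=(1-\lambda)(r+t)\le(1-\lambda)\alpha m.\tag{6}$$

**Definition 1.** For $z\in[0,1]^N$ put

$$A(z)=\sum_{j=1}^N(z_j-\lambda)x_jx_j^T,\qquad P(z)=\frac{\det A(z)}{\prod_{j=1}^N(1+\beta z_j)}.\tag{7}$$

We call $z$ *admissible* if $A(z)\succ0$. Its *scores* are then $\ell_j=x_j^TA(z)^{-1}x_j$. A set $\mathcal I$ is identified with its indicator $\mathbf 1_{\mathcal I}$, so $A(\mathcal I)=M_{\mathcal I}-\lambda RR^T$. An admissible set is *saturated* if $\ell_j\le\beta$ for all $j\notin\mathcal I$.

Adding columns can only decrease the scores, so every superset of a saturated set is saturated. Our goal is a saturated set with at most $n$ elements. The first procedure produces a saturated set without controlling its size.

---

**Algorithm 1** round

**Require:** An admissible vector $z$.
**Ensure:** A saturated set.

1. Compute $A(z)^{-1}$.
2. Perform the following pass twice. For each $j=1,\dots,N$ with $z_j<1$:
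   - compute the current score $\ell_j$;
   - set $z_j:=1$ if $(1+\beta z_j)\ell_j>\beta$, and $z_j:=0$ otherwise;
   - update $A(z)^{-1}$ by (4).
3. Return $\{j:z_j=1\}$.

---

**Lemma 1.** Algorithm 1 takes $O(Nr^2)$ operations. Its output $\mathcal I$ is saturated, contains every index at which the input $z$ equals 1, and satisfies $P(\mathcal I)\ge P(z)$.

*Proof.* By (4), replacing $z_j$ with 1 or with 0 multiplies $P$ by, respectively,
$$f_1=\frac{(1+(1-z_j)\ell_j)(1+\beta z_j)}{1+\beta},\qquad f_0=(1-z_j\ell_j)(1+\beta z_j).$$
The inequality $f_1>f_0$ is equivalent to $(1+\beta z_j)\ell_j>\beta$, so the algorithm takes the larger factor. A convex combination of the two factors equals one:
$$\frac{(1+\beta)z_j}{1+\beta z_j}\,f_1+\frac{1-z_j}{1+\beta z_j}\,f_0=1.$$
Hence $P$ does not decrease. In particular, the determinant stays positive, so each rank-one update preserves admissibility.

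After the first pass, $z$ is an indicator vector, and the second pass only adds columns. Every index that it leaves out had score at most $\beta$ when visited, and this score cannot grow afterwards. Thus the output is saturated. Each visit costs $O(r^2)$. □

The next lemma is the key step. It gives two ways to improve a saturated set that is too large.

**Lemma 2.** Let $\mathcal I$ be saturated, with $m=|\mathcal I|\ge n+1$.

(a) Removing an index of minimum score from $\mathcal I$ leaves an admissible set and increases $\ln P$ by at least $(\tau-t)/s$.

(b) Let $\delta=1-\sqrt{\alpha/p}$. The vector $z=(1-\delta)\mathbf 1_{\mathcal I}+\delta\lambda\mathbf 1$ is admissible, and
$$\ln P(z)-\ln P(\mathcal I)\ge(1-\lambda)\,m\,(\sqrt p-\sqrt\alpha)^2.$$

*Proof.* (a) Taking the trace of $A(\mathcal I)^{-1}A(\mathcal I)$ and using (6), we get
$$(1-\lambda)\sum_{i\in\mathcal I}\ell_i=r+\lambda\sum_{j\notin\mathcal I}\ell_j\le r+\lambda\beta(N-m)\le(1-\lambda)\alpha m.$$
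So the minimum score satisfies $\ell_i\le\alpha<1$, and removing $i$ preserves admissibility. The removal multiplies $P$ by
$$(1-\ell_i)(1+\beta)\ge\frac{1-\alpha}{1-p}=\frac{s-t}{s-\tau}\ge e^{(\tau-t)/s}.$$

(b) We have $A(z)=(1-\delta)A(\mathcal I)\succ0$. Also, $z_j=1-\delta(1-\lambda)$ on $\mathcal I$ and $z_j=\delta\lambda$ elsewhere. Therefore
$$\begin{aligned}
\ln\frac{P(z)}{P(\mathcal I)}&=r\ln(1-\delta)-m\ln\bigl(1-\delta(1-\lambda)p\bigr)-(N-m)\ln(1+\delta\lambda\beta)\\
&\ge\delta(1-\lambda)pm-\frac{\delta}{1-\delta}\bigl(r+\lambda\beta(N-m)\bigr)\\
&\ge(1-\lambda)m\,\delta\Bigl(p-\frac{\alpha}{1-\delta}\Bigr)=(1-\lambda)m(\sqrt p-\sqrt\alpha)^2 .
\end{aligned}$$
The first inequality uses $y/(1+y)\le\ln(1+y)\le y$ for $y>-1$. The second uses (6). □

The two moves give two versions of the search. Version E exchanges individual columns. Version S makes whole passes and requires $t<\tau$.

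---

**Algorithm 2** shifted-volume

**Require:** $R$, parameters $\beta$ and $t$, a version (E or S), and a set $\mathcal I_0$ of $n$ indices with $M_{\mathcal I_0}\succ0$.
**Ensure:** A saturated set of $n$ indices.

1. Put $z^0_j:=1$ for $j\in\mathcal I_0$ and $z^0_j:=\lambda$ otherwise. Set $\mathcal I:=\operatorname{round}(z^0)$.
2. While $|\mathcal I|>n$:
   - **Version E.** Remove an index of minimum score. Then, as long as some $j\notin\mathcal I$ has $\ell_j>\beta$, add it. Maintain all scores by (4).
   - **Version S.** Set $\mathcal I:=\operatorname{round}\bigl((1-\delta)\mathbf 1_{\mathcal I}+\delta\lambda\mathbf 1\bigr)$.
3. Add arbitrary indices until $|\mathcal I|=n$.

---

The start is admissible because $A(z^0)=(1-\lambda)M_{\mathcal I_0}$. An addition in version E multiplies $P$ by $(1+\ell_j)/(1+\beta)>1$. By Lemmas 1 and 2, $P$ never decreases in steps 1 and 2, and $\mathcal I$ is saturated whenever its size is tested.

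To count the steps we need an upper bound on $P$. Let $D_m=\max_{|\mathcal J|=m}\det M_{\mathcal J}$ and
$$P^*=(1-\lambda)^rD_n(1+\beta)^{-n}.$$

**Lemma 3.**

(a) If $M_{\mathcal I}\succ0$ and $|\mathcal I|=m>r$, some column can be removed so that $\det M_{\mathcal I}$ is multiplied by at least $(m-r)/m$.

(b) If $\mathcal I$ is admissible and $|\mathcal I|\ge n$, then $P(\mathcal I)\le P^*$.

(c) If $\mathcal I$ is saturated, then $D_n\le(1+\beta)^n\det M_{\mathcal I}$.

*Proof.* (a) The numbers $x_i^TM_{\mathcal I}^{-1}x_i$, $i\in\mathcal I$, sum to $r$. Remove the column with the smallest one and apply (4).

(b) For $m\ge n+1$, part (a) gives $D_m/D_{m-1}\le m/(m-r)\le(n+1)/s\le1+\beta$. Thus $D_m\le(1+\beta)^{m-n}D_n$ for all $m\ge n$. It remains to note that $0\prec A(\mathcal I)\preceq(1-\lambda)M_{\mathcal I}$.

(c) Add to $\mathcal I$, one at a time, the missing columns of a set attaining $D_n$. Every intermediate matrix $M_{\mathcal J}$ satisfies $M_{\mathcal J}\succeq A(\mathcal I)$, so each addition multiplies its determinant by at most $1+\beta$. There are at most $n$ additions, and the final determinant is at least $D_n$. □

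Lemmas 1–3 use only $n<N$. They show that version S can also supply a good starting set. A comparable set is obtained in [2] with an additional $O(Nnr)$ term in the cost.

**Lemma 4.** A set $\mathcal I_0$ of $n$ indices with $\det M_{\mathcal I_0}\ge e^{-6r}D_n$ can be found in $O(Nr^2\log\log n)$ operations.

*Proof.* First let $2r\le n<N$. Column pivoting takes $O(Nr^2)$ operations and finds $r$ columns with squared volume at least $D_r/(r!)^2$ [11]. Extend them arbitrarily to $n$ columns. The Cauchy–Binet formula gives $D_n\le\binom nrD_r$, so this set has squared volume at least $n^{-2r}D_n$.

Run version S from this set with the auxiliary parameters $t=0$ and $\beta=2r/s$. For these parameters,
$$\lambda=0,\qquad\alpha=\frac r{n+1}<\frac12,\qquad\beta=\frac{2\alpha}{1-\alpha}\le4\alpha,\qquad p=\frac{2\alpha}{1+\alpha}\ge\frac{4\alpha}3 .$$
In particular, $(\sqrt p-\sqrt\alpha)^2\ge\alpha/50$.

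Put $g=\ln(P^*/P(\mathcal I))$. Initially $g\le2r\ln n$. Whenever an iteration starts with $m=|\mathcal I|>n$, parts (b) and (c) of Lemma 3 give

$$0\le g\le m\ln(1+\beta)\le4\alpha m.\tag{8}$$

By Lemmas 1 and 2(b), the iteration decreases $g$ by at least
$$\alpha m/50\ge\max\{g/200,\ r/50\}.$$
After $O(\log\log n)$ iterations, either the loop has ended or $g\le r$. In the latter case at most 51 more iterations are possible. The output is saturated, so by Lemma 3(c) its squared volume is at least $(1+\beta)^{-n}D_n\ge e^{-4r}D_n$.

Now let $n<2r$. If $N>2r$, apply the construction above with $2r$ in place of $n$. Otherwise take all columns. Either way we obtain at most $2r$ columns with squared volume at least $e^{-4r}D_n$. Remove columns by Lemma 3(a) until $n$ remain. This costs $O(r^3)$ and loses a factor of at most $\binom{2r}r\le e^{2r}$. □

We return to general $\beta$ and $t$. For $t<\tau$ put
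$$\kappa=\frac{r+\tau}{\tau-t}.$$

**Proposition 2.** Start Algorithm 2 from the set given by Lemma 4. If $t<\tau$, the loop of version E makes at most $6s\kappa$ removals and at most as many additions, and the loop of version S makes at most $1+24\kappa^2$ iterations. If $t=\tau$, version E still terminates.

*Proof.* Since $A(z^0)=(1-\lambda)M_{\mathcal I_0}$ and $N-n\ge2$, the identity in (6) gives

$$\ln\frac{P^*}{P(z^0)}=\ln\frac{D_n}{\det M_{\mathcal I_0}}+(N-n)\ln(1+\lambda\beta)\le6r+\lambda\beta(N-n)\le6(1-\lambda)(r+t).\tag{9}$$

After step 1 the set contains $\mathcal I_0$. In version E its size therefore never falls below $n$, and $P\le P^*$ throughout. By Lemma 2(a) and (9), there are at most $6(r+t)s/(\tau-t)\le6s\kappa$ removals. The final size is $n$, so the additions in the loop cannot outnumber the removals.

If $t=\tau$, additions still increase $P$ strictly and removals do not decrease it. There are finitely many sets, so there are finitely many additions, and hence finitely many removals.

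In version S, each iteration increases $\ln P$ by at least
$$(1-\lambda)(n+1)(\sqrt p-\sqrt\alpha)^2=(1-\lambda)\left(\sqrt{r+\tau}-\sqrt{r+t}\right)^2\ge(1-\lambda)\frac{(\tau-t)^2}{4(r+\tau)}.$$
After every iteration except the last, $|\mathcal I|>n$ and so $P\le P^*$. Comparison with (9) finishes the proof. □

We can now prove the main result.

**Theorem 1.** Let $R\in\mathbb R^{r\times N}$ have rank $r$, and let $r\le n\le N-2$, $s=n-r+1$ and $\beta\ge r/s$. Put $L=\beta(N-n)$ and $\tau=(s\beta-r)/(1+\beta)$. For every $t\in[0,\tau]$ there is a submatrix $\hat R\in\mathbb R^{r\times n}$ of rank $r$ such that
$$\|\hat R^+x_j\|_2^2\le\beta\ \text{ for every unselected } j,\qquad\|\hat R^+R\|_F^2\le r+L,$$
and, with $\lambda$ from (5),

$$\|\hat R^+R\|_2^2\le\frac{1+L}{1+\lambda L}\le1+\frac{r-1+L}{1+t}.\tag{10}$$

If $t<\tau$, it can be found deterministically in
$$O\bigl(Nr^2\log\log n+Nr\min\{s\kappa,\ r\kappa^2\}\bigr)$$
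operations, where $\kappa=(r+\tau)/(\tau-t)$.

*Proof.* Let $\mathcal I$ be the output of Algorithm 2 and $\hat R=R_{\mathcal I}$. A removal or an addition in version E costs $O(Nr)$, and an iteration of version S costs $O(Nr^2)$. Choose the version with the smaller bound. The complexity then follows from Lemma 4 and Proposition 2.

Since $M_{\mathcal I}\succeq A(\mathcal I)\succ0$, the submatrix has rank $r$, and $\|\hat R^+x_j\|_2^2\le\ell_j\le\beta$ for $j\notin\mathcal I$. Summing over these $j$ and adding $\|\hat R^+\hat R\|_F^2=r$ gives the Frobenius bound.

Multiplying $R$ on the left by an invertible matrix changes neither $\hat R^+R$ nor the scores. We may therefore assume that $M_{\mathcal I}=I$ and $RR^T=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)$. Here $\sigma_1\ge\dots\ge\sigma_r\ge1$ are the nonzero singular values of $\hat R^+R$. Then $A(\mathcal I)=\operatorname{diag}(1-\lambda\sigma_k^2)\succ0$, and
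$$L\ge\sum_{j\notin\mathcal I}\ell_j=\operatorname{tr}\bigl(A(\mathcal I)^{-1}(RR^T-M_{\mathcal I})\bigr)=\sum_{k=1}^r\frac{\sigma_k^2-1}{1-\lambda\sigma_k^2}\ge\frac{\sigma_1^2-1}{1-\lambda\sigma_1^2}.$$
Solving for $\sigma_1^2$ gives the first inequality in (10).

For the second, use $\lambda\ge t/(r+t+L)$ and $r+t+L+tL\ge(1+t)(1+L)$:
$$\frac{1+L}{1+\lambda L}\le\frac{(1+L)(r+t+L)}{r+t+L+tL}\le\frac{r+t+L}{1+t}=1+\frac{r-1+L}{1+t}.\qquad\square$$

## 4 | RESULTS FOR SPECIFIC PARAMETERS

At $t=0$, Theorem 1 gives the three bounds of [1]. Increasing $t$ improves the spectral bound and leaves the other two unchanged.

**Corollary 1.** Let $c>1$, $\gamma=(c^2-1)/(c^2+1)$, and let $\beta$ be given by (2). In $O(Nr^2(\log\log n+1/\ln c))$ operations one can find a submatrix satisfying (1) and
$$\|\hat R^+R\|_2^2\le1+\min\left\{L,\ \frac{r-1+L}{1+\gamma s/2}\right\}.$$

*Proof.* Here $\tau=(c^2-1)ns/(c^2n+1)\ge\gamma s$. Take $t=\tau/2$. Both estimates follow from (10), and $\kappa=2(r+\tau)/\tau$. If $\tau\ge r$, then $r\kappa^2\le16r$. Otherwise $s\kappa\le4r/\gamma$, and $1/\gamma=\coth(\ln c)\le1+1/\ln c$. □

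For fixed $c$ and $N\ge2n$, the spectral bound drops from order $Nn/s$ to order $Nn/s^2$. The term $Nnr$ in the complexity of [2] disappears as well.

If the spectral norm is the main concern, we can optimise over $\beta$.

**Corollary 2.** For $0<\varepsilon\le1$, a submatrix with $\|\hat R^+R\|_2^2\le(1+\varepsilon)\Gamma$ can be found in
$$O\bigl(Nr^2\log\log n+Nr\min\{n/\varepsilon,\ r/\varepsilon^2\}\bigr)$$
operations.

*Proof.* Put $a=\sqrt r$, $a'=\sqrt{N-r}$, $b=\sqrt{n+1}$, $b'=\sqrt{N-n-1}$, $d=ab+a'b'$ and $q=Nab/d$. Direct calculation gives
$$N-q=\frac{Na'b'}d,\qquad q-r=\frac{aa'(a'b-ab')}d,\qquad n+1-q=\frac{bb'(a'b-ab')}d.$$
In particular, $r<q<n+1$. Choose $\beta=q/(n+1-q)$, so that $\tau=q-r$, and take $t=\tau/(1+\varepsilon)$. By (10),
$$\|\hat R^+R\|_2^2\le\frac1\lambda\le(1+\varepsilon)\frac{q+\beta(N-n-1)}{q-r}=(1+\varepsilon)\frac{q(N-q)}{(q-r)(n+1-q)}=(1+\varepsilon)\Gamma.$$

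The Cauchy–Schwarz inequality gives $d\le N$, so $q\ge ab$. Consequently,
$$\kappa\le\frac2\varepsilon\cdot\frac q{q-r}\le\frac2\varepsilon\cdot\frac b{b-a}\le\frac{4(n+1)}{\varepsilon s}.$$
Thus $s\kappa=O(n/\varepsilon)$. If $n\ge2r$, then also $r\kappa^2\le64r/\varepsilon^2$. If $n<2r$, then $n/\varepsilon\le2r/\varepsilon^2$. □

The value $\Gamma$ is due to Xie and Xu [6], who obtain it as a closed-form estimate for a root of an expected characteristic polynomial. Corollary 2 does not improve their existence bound. Its gain is the running time, together with the columnwise guarantee of Theorem 1.

Table 2 shows the case $n=2r-1$, $\beta=2$, which is singled out in [1]. There $\tau=r/3$, and we take $t=r/4$, so $\kappa=16$. By [1, Proposition 1], no method can guarantee a squared spectral norm below $(N-r+1)/r$ for this $n$.

**Table 2.** Guarantees for $n=2r-1$.

| Method | $\max_j\Vert\hat R^+x_j\Vert_2^2$ | $\Vert\hat R^+R\Vert_F^2$ | $\Vert\hat R^+R\Vert_2^2$ | Complexity |
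|---|---|---|---|---|
| dominant [1] | $2$ | $2N-3r+2$ | $2N-4r+3$ | $O(Nr^2\log r)$ |
| dominant-split [2] | $2$ | $2N-3r+2$ | $2N-4r+3$ | $O(Nr^2\log\log r)$ |
| Theorem 1 | $2$ | $2N-3r+2$ | $8N/(r+4)$ | $O(Nr^2\log\log r)$ |

## 5 | CONCLUSION

The columnwise and Frobenius guarantees of locally maximum volume can be kept while the squared spectral bound is divided by about $1+\tau$. For a fixed tolerance this factor has order $n-r+1$, and Proposition 1 shows that it is asymptotically the best possible when $n$ is proportional to $r$ and $N\gg n$. At a fixed tolerance, the cost exceeds that of one pivoted QR factorisation only by a factor $O(\log\log n)$, however many columns are selected.

The gain relies on oversampling: for $n=r$ we have $\tau<1$. The output need not have locally maximum volume in the ordinary sense. The behaviour of the algorithm in floating-point arithmetic has not been studied here.

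## APPENDIX

## A | BLOCK UPDATES

For $n\ge2r$, the whole search can be reduced to matrix multiplication.

**Proposition 3.** If $n\ge2r$ and $t<\tau$, the submatrix of Theorem 1 can be found deterministically in $O\bigl(Nr^{\omega-1}(\log(2N/n)+\kappa^2)\bigr)$ operations.

*Proof.* Process each pass of Algorithm 1 in blocks $X$ of at most $r$ columns. The decisions inside a block depend only on the corresponding entries of $z$ and on $H=X^TA^{-1}X$.

Split $X=[X_1\ X_2]$ into halves and process $X_1$ recursively, using $H_{11}$. Let $E$ be the diagonal matrix of the resulting changes in $z$, and let $A'=A+X_1EX_1^T$. The Woodbury formula gives
$$X_2^TA'^{-1}X_2=H_{22}-H_{21}E(I+H_{11}E)^{-1}H_{12}.$$
The inverse exists because $\det(I+H_{11}E)=\det A'/\det A>0$. Now process $X_2$ recursively.

A $k\times k$ matrix can be inverted in $O(k^\omega)$ operations [12]. The cost for $k$ columns therefore satisfies $T(k)\le2T(\lceil k/2\rceil)+O(k^\omega)$, so $T(r)=O(r^\omega)$. Forming $H$ and updating $A^{-1}$ cost the same. Hence Algorithm 1, including the formation of $A(z)$, takes $O(Nr^{\omega-1})$ operations.

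In Lemma 4, skip column pivoting and start the loop from the saturated set $\{1,\dots,N\}$. By (8), initially $g\le4rN/(n+1)$, so the same argument ends after $O(\log(2N/n))$ iterations. Version S then needs $O(\kappa^2)$ further iterations. □
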